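# Strong Consistency and Efficient Fitting of Parametric Densities through Legendre Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the method of Mäkinen and Holmström, which fits a parametric density, evaluated at Chebyshev nodes, to a Legendre series estimate truncated by Hart's rule. For a continuous model on $[-1,1]^k$ with a compact parameter space and a bounded, non-polynomial data density, the fit is strongly consistent however fast the search range of the cut-off tends to infinity. If the model is regular, the density has $s$ continuous derivatives and the range is wide enough, the error from $N$ observations is $o_P(N^{-s/(2s+2k)})$, and this bound cannot be improved. We then introduce a weighted fit at random nodes. For regular $C^s$ models bounded away from zero, it attains the Cramér–Rao bound with of the order of $N^{k/(2s+k)}$ nodes. No procedure that evaluates the model at a smaller order of points is $\sqrt N$-consistent for all such models, even if it keeps the raw data and chooses the points adaptively.

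## 1 Introduction

Large data sets are often summarized before anyone has decided which models to fit to them. The models, in turn, may be available only as programs that return the value of a density at a given point. Maximum likelihood suits this situation poorly, because it keeps all $N$ observations and evaluates the model at each of them. It is therefore natural to ask how much accuracy is lost when both the summary and the number of evaluation points are small.

One alternative to likelihood is to minimize the integrated squared error. When the integral of the squared model density is available, this gives a robust and asymptotically normal estimator, which is in general inefficient (Basu et al., 1998; Scott, 2001). Efficiency can be recovered by matching the model to a non-parametric estimate in the Hellinger or a related distance (Beran, 1977; Basu and Lindsay, 1994). These results take integrals of the model to be exact.

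Other work accounts for the cost of using the model. Nickl and Pötscher (2010) obtain efficient estimates from simulated data when the number of simulations grows faster than $N$. Bharti et al. (2023) estimate a kernel distance from far fewer simulations if the simulator is smooth. Griebel et al. (2019) approximate each likelihood term by quadrature, and Quiroz et al. (2019) subsample the terms with the help of control variates. In numerical integration, the best error for $C^s$ integrands in $k$ variables is of order $n^{-s/k}$ with $n$ deterministic nodes and $n^{-s/k-1/2}$ with random ones (Bakhvalov, 1959; Novak, 1988).

Mäkinen and Holmström (2017) proposed a method that needs only a summary of the data and pointwise values of the model. The data are reduced to Legendre coefficients, and the rule of Hart (1985) selects a cut-off $M\le R(N)$. The model is then evaluated at $M$ Chebyshev nodes and fitted by least squares. Their Theorem 2.1 gives convergence in probability for a univariate, correctly specified, continuously differentiable model. It requires a non-polynomial density, $R(N)\to\infty$ and $R(N)=o(\sqrt N)$.

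We first strengthen this theorem. The convergence is almost sure and holds in every dimension, without differentiability, correct specification or any upper restriction on $R(N)$. We also find the exact worst-case rate in regular models, and it is slow: $N^{-1/4}$ for univariate $C^1$ densities.

Our main result is that a different fit to the same coefficients is efficient with the smallest possible order of evaluation points. For regular $C^s$ models bounded away from zero, $n$ random nodes give an error of order
$$N^{-1/2}+N^{-s/(2s+k)}n^{-1/2},$$
which is optimal among nodes drawn in advance. The fit is efficient once $n$ is of order $N^{k/(2s+k)}$, and below this order no procedure is $\sqrt N$-consistent for all these models. Bakhvalov's rate suggests this threshold, and we borrow his use of an approximation as a control variate. His lower bound does not apply here, however, because the sample itself carries information about the integrand. Indeed, below the threshold our error is smaller than $n^{-s/k-1/2}$. To our knowledge, neither this rate nor the necessity of the threshold has been established before.

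Section 2 describes the two fits and states the theorems, and Section 3 gives examples. Appendix A collects facts about polynomials. The theorems are proved in Appendices B–E.

## 2 The method

### 2.1 An outline of the setting

Let $X_1,\dots,X_N$, $N\ge2$, be independent with density $f$ on $Q=[-1,1]^k$, where $k$ is fixed. We write $\|\cdot\|$ for the norm of $L^2(Q)$ and $|\cdot|$ for the Euclidean norm of a vector or matrix. For a multi-index, $|m|=\max_l m_l$. The space of polynomials of degree less than $M$ in each variable is $\mathcal P_M$, and $\Pi_M$ is the orthogonal projection onto it. Throughout, $s$ is a positive integer, and $\|g\|_{C^s}$ is the largest supremum norm of the partial derivatives of $g$ of order at most $s$. Positive constants $c,C$ may change from line to line.

A *model* is a family of densities $f_\theta=f(\cdot|\theta)$ on $Q$, indexed by a compact set $\Theta\subset\mathbb R^p$, for which $(x,\theta)\mapsto f(x|\theta)$ is continuous.

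**Definition 1.** The model is *regular* at $\theta_0$ if the following hold.

- The point $\theta_0$ is interior to $\Theta$ and is the only parameter with $f_{\theta_0}=f$.
- The first and second $\theta$-derivatives of $f(x|\theta)$ exist and are jointly continuous for $x\in Q$ and $\theta$ near $\theta_0$.
- The components of $\dot f=\nabla_\theta f_\theta|_{\theta=\theta_0}$ are linearly independent.

In a regular model $\dot f$ vanishes wherever $f$ does. The score is $\ell=\dot f/f$, set to zero at such points, and the Fisher information is $\mathcal I=\int\ell\ell^{\mathsf T}f$. Uniform statements refer to the following class.

**Definition 2.** The class $\mathcal M_s(A)$ consists of all pairs of a model on $\Theta=[-1,1]^p$ and a point $\theta_0\in[-\frac12,\frac12]^p$ at which it is regular, such that for all $\theta,\theta'\in\Theta$:

- $f_\theta\ge1/A$ and $\|f_\theta-f_{\theta'}\|_1\ge|\theta-\theta'|/A$;
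- $f_\theta$ and its first and second $\theta$-derivatives have $C^s$-norm at most $A$.

### 2.2 The non-parametric model

Let $\varphi_m$, $m\in\mathbb N^k$, be the orthonormal tensor product Legendre polynomials. Put
$$a_m=\int\varphi_mf,\qquad \hat a_m=\frac1N\sum_{i=1}^N\varphi_m(X_i),\qquad \hat v_m=\frac1{N(N-1)}\sum_{i=1}^N(\varphi_m(X_i)-\hat a_m)^2,$$
and $\hat f_M=\sum_{|m|<M}\hat a_m\varphi_m$. Up to an additive constant, Hart's criterion is
$$H(M)=\sum_{|m|<M}(2\hat v_m-\hat a_m^2).\tag{1}$$
Given $R(N)\in\{2,3,\dots\}\cup\{\infty\}$, let $\hat M$ be the smallest minimizer of (1) among the integers $2\le M\le R(N)$, and write $\hat f=\hat f_{\hat M}$.

Lemma B.3 shows that, for bounded $f$, the minimizer exists almost surely even if $R(N)=\infty$, and that
$$\|\hat f-f\|^2=O_P(\rho_N),\qquad \rho_N=\min_{2\le J\le R(N)}\Big\{\|f-\Pi_Jf\|^2+\frac{J^k}N\Big\}.\tag{2}$$
Optimality results for cross-validated series estimators can be found in Hall (1987), Celisse (2014) and Arlot and Lerasle (2016). We need an unrestricted range and a basis that is not uniformly bounded, so we prove (2) directly.

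### 2.3 The parametric model

Mäkinen and Holmström compute the coefficients of the model by a discrete cosine transform, their equation (16). The resulting polynomial is $I_Mf_\theta$, where $I_Mg\in\mathcal P_M$ interpolates $g$ on the tensor grid of zeros of the Chebyshev polynomial $T_M$. Their estimator, which we call the *Chebyshev fit*, is
$$\hat\theta_N\in\operatorname*{arg\,min}_{\theta\in\Theta}\|I_{\hat M}f_\theta-\hat f\|.\tag{3}$$
Here and below, any measurable choice of minimizer is allowed.

Our second fit evaluates the model at $n=n(N)$ nodes $Z_1,\dots,Z_n$. These are independent, uniform on $Q$ and independent of the data. We write
$$\Lambda g=\int_Qg,\qquad \Lambda_ng=\frac{2^k}n\sum_{j=1}^ng(Z_j).$$

### 2.4 Coupling the models

Let $L=2+\lfloor\log n\rfloor$. For $i\in\{0,\dots,L-1\}^k$ consider the Bernstein polynomials
$$b_i(x)=\prod_{l=1}^k\binom{L-1}{i_l}\Big(\frac{1+x_l}2\Big)^{i_l}\Big(\frac{1-x_l}2\Big)^{L-1-i_l}.$$
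They are non-negative, sum to one and have the common integral $\beta=(2/L)^k$. Put $\tilde f=\hat f_{\max(\hat M,L)}$. Since $b_i\in\mathcal P_L$,
$$\hat\pi_i:=\int b_i\tilde f=\frac1N\sum_{j=1}^Nb_i(X_j)\ge0.\tag{4}$$
The *randomized fit* is
$$\tilde\theta_N\in\operatorname*{arg\,min}_{\theta\in\Theta}\sum_i\frac{r_i(\theta)^2}{\hat\pi_i+\beta/L},\qquad r_i(\theta)=\Lambda_n\big(b_i(f_\theta-\tilde f)\big).\tag{5}$$

Like (3), this is a sum of squares of affine functions of the model values, and it uses the data only through the Legendre summary. The estimate $\tilde f$ serves both as the target and as a control variate. Applying the same smoothing to the model and the data is an idea of Basu and Lindsay (1994).

The first two theorems concern the Chebyshev fit.

**Theorem 2.1.** *Let $f$ be bounded and not almost everywhere equal to a polynomial. Let $R(N)\to\infty$, the value $\infty$ being allowed. For any model, let $\Theta_0$ be the set of minimizers of $\|f_\theta-f\|$. Then $\operatorname{dist}(\hat\theta_N,\Theta_0)\to0$ almost surely.*

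**Theorem 2.2.** *(a) Let the model be regular at $\theta_0$, let $f\in C^s(Q)$ be non-polynomial, and let $R(N)\ge N^{1/(2s+2k)}$. Then*
$$|\hat\theta_N-\theta_0|=o_P\big(N^{-s/(2s+2k)}\big).$$
*(b) Let $R(N)\to\infty$ and $0<\delta_N\to0$. There is a non-polynomial density $f\in C^s(Q)$, $f>2^{-k-1}$, such that in the regular model $f(x|\theta)=f(x)+\theta x_1$, $|\theta|\le2^{-k-2}$, with $\theta_0=0$,*
$$\limsup_{N\to\infty}\mathbb P\big(|\hat\theta_N-\theta_0|>\delta_NN^{-s/(2s+2k)}\big)=1.$$

*Remark.* The consistency proof of Mäkinen and Holmström treats the approximation of $f_\theta$ as a truncated orthogonal expansion. Theorem 2.1 and its proof remain valid with an exact Legendre or Chebyshev truncation in place of $I_M$, so it contains their theorem under either reading. Theorem 2.2(b) concerns the estimator as they compute it.

We now turn to the randomized fit. Write
$$n_*=N^{k/(2s+k)}.$$

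**Theorem 2.3.** *Let $n\to\infty$ and $n\le N$.*

*(a) If $f=f_{\theta_0}$ for a unique $\theta_0\in\Theta$, then $\tilde\theta_N\to\theta_0$ in probability, for any $R(N)$.*

*(b) Suppose that the model is regular at $\theta_0$ and $\mathcal I$ is finite. With $\kappa_N=\sup_Q|\dot f|/(f+1/L)$,*
$$\tilde\theta_N-\theta_0=\frac1N\sum_{j=1}^N\mathcal I^{-1}\ell(X_j)+o_P(N^{-1/2})+O_P\big(\kappa_N\sqrt{\rho_N/n}\big).\tag{6}$$
*In particular, let $f\in C^s(Q)$ and $R(N)\ge N^{1/(2s+k)}$. If $\ell$ is bounded and $\liminf n/n_*>0$, then*
$$\sqrt N(\tilde\theta_N-\theta_0)\xrightarrow{d}\mathcal N(0,\mathcal I^{-1}).\tag{7}$$
*For unbounded $\ell$, (7) holds if $\liminf n/(n_*\log^2N)>0$.*

*(c) If $R(N)\ge N^{1/(2s+k)}$, then uniformly over $\mathcal M_s(A)$,*
$$|\tilde\theta_N-\theta_0|=O_P\big(N^{-1/2}(1+n_*/n)^{1/2}\big).$$

The value of $s$ does not enter (5), and any $R(N)\ge N^{1/(2+k)}$ serves for all $s$.

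To state the converse, define an *$n$-node procedure* to be a measurable, possibly randomized, rule of the following kind. It knows the class $\mathcal M_s(A)$ and sees the whole sample. It chooses $z_1,\dots,z_n\in Q$ one at a time, and after each choice it receives the entire function $\theta\mapsto f(z_j|\theta)$. It has no other access to the model, and it returns an estimate $\theta_N^*$. The nodes are *drawn in advance* if they depend only on the internal randomization, and *fixed* if they are non-random.

**Theorem 2.4.** *Let $A\ge A_0(s,k,p)$. The constants $c$ below do not depend on $N$, $n$ or the procedure.*

*(a) For each $0\le\gamma<1/2$ there is $c>0$ such that every $n$-node procedure satisfies*
$$\sup_{\mathcal M_s(A)}\mathbb P\big(|\theta_N^*-\theta_0|\ge cN^{-1/2}(1+n_*/n)^\gamma\big)\ge\tfrac14.\tag{8}$$
*For nodes drawn in advance, this also holds with $\gamma=1/2$.*

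*(b) For fixed nodes, (8) also holds with the threshold $c(Nn)^{-s/(2s+k)}$.*

*(c) If $\liminf n/n_*=0$, then for every sequence of $n$-node procedures there is a single member of $\mathcal M_s(A)$ under which $\sqrt N(\theta_N^*-\theta_0)$ is not bounded in probability.*

Thus efficiency at every member of $\mathcal M_s(A)$ is attainable if and only if $\liminf n/n_*>0$, and (5) attains it. For adaptively chosen nodes and $n=o(n_*)$, our upper and lower rates differ by an arbitrarily small power of $n_*/n$. We do not determine the exact rate in that case.

## 3 Examples

### 3.1 Univariate densities with one derivative

Take $k=s=1$, the smoothness assumed by Mäkinen and Holmström, and consider the class $\mathcal M_1(A)$. For non-polynomial $f$ and $R(N)\ge N^{1/4}$, the Chebyshev fit has error $o_P(N^{-1/4})$. Any procedure with fixed nodes needs at least of the order of $N^{1/2}$ of them to be uniformly $\sqrt N$-consistent. The randomized fit is efficient with $R(N)=n=\lceil N^{1/3}\rceil$, a range of cut-offs that the original theorem already permits.

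### 3.2 A polynomial density

Polynomials must be excluded from Theorem 2.1. Let $k=1$ and $f=1/2$. By (13) below with $J=2$, the cut-off $\hat M$ is bounded in probability. Choose $M_1$ with $\mathbb P(\hat M\le M_1)\ge0.99$ for all $N$, and let
$$f(x|\theta)=\tfrac12+\theta x\prod_{M=2}^{M_1}T_M(x)^2,\qquad|\theta|\le\tfrac14.$$
When $\hat M\le M_1$, every $\theta$ minimizes (3). In contrast, $\rho_N\le2/N$, so by (6) the randomized fit is efficient however slowly $n$ tends to infinity.

### 3.3 Normal mixtures

Transfer a finite normal mixture model from $\mathbb R^k$ to $Q$ by the substitution $y_l=x_l/\sqrt{1-x_l^2}$. Suppose that the weights are positive and the covariance matrices non-singular throughout $\Theta$, and that the parametrization is regular at $\theta_0$.

The transformed density belongs to every $C^s(Q)$ and vanishes on the boundary. The score grows at most quadratically in $y$, so $\mathcal I$ is finite. For any $0<\epsilon<1$, Theorem 2.3(b) with a large $s$ gives efficiency when $n=\lceil N^\epsilon\rceil$ and $R(N)=\lceil N^{\epsilon/k}\rceil$. Both the summary and the node set then have size $O(N^\epsilon)$.

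## 4 Summary

We have analyzed two ways of fitting a pointwise evaluable model to a Legendre summary of the data.

- For bounded non-polynomial densities, the Chebyshev fit is strongly consistent whenever the model is continuous and $R(N)\to\infty$.
- In regular models with a non-polynomial $C^s$ density and a wide enough search range, its worst-case rate is $N^{-s/(2s+2k)}$.
- On $\mathcal M_s(A)$, the randomized fit has the optimal rate among procedures with nodes drawn in advance. It is efficient with the smallest order of nodes that any procedure can use.

The results on the two fits are asymptotic in a fixed dimension and concern global minimizers. We have not studied the behavior of the randomized fit under contamination.

## A Polynomial approximation

Let $E_J(g)=\inf_{q\in\mathcal P_J}\|g-q\|_\infty$. We use four classical facts.

First, Jackson's theorem (Timan, 1963) gives, for $g\in C^s(Q)$,
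$$E_J(g)\le CJ^{-s}\|g\|_{C^s},\qquad E_J(g)=o(J^{-s}).\tag{9}$$
The second statement follows from the first because polynomials are dense in $C^s(Q)$.

Second, a trigonometric polynomial $F$ of degree $d$ satisfies $\int|F'|\le d\int|F|$ over a period (DeVore and Lorentz, 1993, Ch. 4).

Third, the $\varphi_m$ are bounded, uniformly in $m$, on compact subsets of the interior of $Q$ (Szegő, 1959, Theorem 7.3.3).

Fourth, for $k=1$ the Cesàro means $\sigma_J=J^{-1}\sum_{M=1}^J\Pi_M$ are uniformly bounded operators on $C[-1,1]$ (Gronwall, 1913; see also Dai and Xu, 2013, Ch. 2).

**Lemma A.1.** *For all $x\in Q$ and $M\ge1$, $\sum_{|m|<M}\varphi_m(x)^2\ge cM^k$.*

*Proof.* The sum factorizes, so let $k=1$. It then equals $\sup_{q\in\mathcal P_M}q(x)^2/\|q\|^2$. Inserting the weight $(1-x^2)^{-1/2}\ge1$ in the norm decreases this supremum to $\pi^{-1}(1+2\sum_{m=1}^{M-1}\cos^2mt)$, where $x=\cos t$. Now sum the inequality $\cos^2mt+\cos^22mt\ge7/16$ over $1\le m\le(M-1)/2$. □

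The first part of the next lemma is the argument of Erdős and Turán (1937). The second uses the device of Gallagher (1967).

**Lemma A.2.** *For $g\in C(Q)$,*
$$\|I_Mg\|\le\pi^{k/2}\|g\|_\infty,\qquad\|I_Mg-g\|\le CE_M(g).\tag{10}$$
*If $q\in\mathcal P_J$ and $J\ge M$, then $\|I_Mq\|^2\le(8J)^k\|q\|^2$.*

*Proof.* The Chebyshev weight is at least one, and Gauss–Chebyshev quadrature is exact for $(I_Mg)^2$. Hence $\|I_Mg\|^2\le(\pi/M)^k\sum_zg(z)^2$, the sum being over the grid. This gives (10), since $I_M$ reproduces $\mathcal P_M$.

Norms of operators between Hilbert spaces multiply under tensor products, so for the last claim let $k=1$. The nodes are $\cos t_j$, where the $t_j$ are the midpoints of $M$ equal subintervals of $[0,\pi]$. In particular $\sin t_j\ge1/M$. The odd trigonometric polynomial $F(t)=q(\cos t)^2\sin t$ has degree less than $2J$, and $\int_0^\pi|F|=\|q\|^2$. Comparing $F(t_j)$ with the mean of $F$ on its subinterval gives
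$$\|I_Mq\|^2\le\pi\sum_jF(t_j)\le M\int_0^\pi F+\pi\int_0^\pi|F'|\le(M+2\pi J)\|q\|^2.\qquad□$$

**Lemma A.3.** *For $g\in C(Q)$ and $J\ge1$ there is $q\in\mathcal P_{2J}$ with $\|g-q\|_\infty\le CE_J(g)$ and $\|q-\Pi_Mg\|\le\|\Pi_{2J}g-\Pi_Mg\|$ for all $M\le J$.*

*Proof.* Apply the de la Vallée Poussin operator $2\sigma_{2J}-\sigma_J$ in each variable. The resulting operator is bounded on $C(Q)$, uniformly in $J$. It multiplies the Legendre coefficients by numbers in $[0,1]$, which equal $1$ for $|m|<J$ and $0$ for $|m|\ge2J$. Both claims follow. □

The remaining lemmas concern the Bernstein polynomials. Let $y_i\in Q$ have coordinates $2i_l/(L-1)-1$. The formulas for binomial and beta moments give
$$\sum_ib_i(x)|x-y_i|^2\le\frac CL,\qquad\frac1\beta\int b_i(x)|x-y_i|^2dx\le\frac CL,\tag{11}$$
uniformly in $x$ and $i$, respectively. Also, since $\sum_ib_i^2\le1$, every $g\in C(Q)$ satisfies
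$$\mathbb E\big((\Lambda_n-\Lambda)g\big)^2\le\frac{2^k\|g\|^2}n,\qquad\mathbb E\sum_i\big((\Lambda_n-\Lambda)(b_ig)\big)^2\le\frac{2^k\|g\|^2}n.\tag{12}$$

**Lemma A.4.** *Let $\mathcal G\subset C(Q)$ be bounded and equicontinuous. For $\mu=\Lambda$ and for $\mu=\Lambda_n$, as $n\to\infty$,*
$$\sup_{g\in\mathcal G}\Big|\sum_i|\mu(b_ig)|-\|g\|_1\Big|\xrightarrow{P}0.$$

*Proof.* By (11) and equicontinuity,
$$\omega=\sup_{g\in\mathcal G}\sup_x\sum_ib_i(x)|g(x)-g(y_i)|\to0.$$
Since $\mu$ is a positive measure of mass $2^k$, the sum $\sum_i|\mu(b_ig)|$ is within $2^k\omega$ of $\sum_i|g(y_i)|\mu(b_i)$. Likewise, $\|g\|_1$ is within $2^k\omega$ of $\sum_i|g(y_i)|\beta$. Finally, $\sum_i|\Lambda_nb_i-\beta|=O_P(L^{k/2}n^{-1/2})=o_P(1)$ by (12). □

The next operator is a weighted form of the Bernstein–Durrmeyer operator (Derriennic, 1981).

**Lemma A.5.** *Let $f$ be a continuous density. Put $w_i=1/\int b_i(f+1/L)$ and $D_Lg=\sum_iw_ib_i\int b_igf$. Then $D_Lg\to g$ in $L^2(f\,dx)$ as $L\to\infty$, for every $g\in L^2(f\,dx)$.*

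*Proof.* Put $\pi_i=\int b_if$, so that $w_i\pi_i\le1$. The Jensen and Schwarz inequalities give
$$\int(D_Lg)^2f\le\sum_iw_i^2\pi_i^2\int b_ig^2f\le\int g^2f.$$
It therefore suffices to treat continuous $g$. By the second bound in (11), uniformly in $i$,
$$w_i\int b_igf=\frac{g(y_i)f(y_i)+o(1)}{f(y_i)+o(1)}.$$
These numbers are bounded by $\|g\|_\infty$. The first bound in (11) now gives $D_Lg(x)\to g(x)$ wherever $f(x)>0$, and dominated convergence applies. □

## B Proof of Theorem 2.1

In the three lemmas below $f\le A$, and the constants depend only on $A$ and $k$. Put $\varepsilon_m=\hat a_m-a_m$ and $u_m=\varepsilon_m^2-\hat v_m$. Let $S(M)$, $V(M)$ and $U(M)$ be the sums of $\varepsilon_m^2$, $\hat v_m$ and $u_m$ over $|m|<M$. Then $\mathbb ES(M)=\mathbb EV(M)\le AM^k/N$. Define
$$W_N=N\sup_{M\ge1}M^{-3k/4}|U(M)|.$$

**Lemma B.1.** *We have $\mathbb EW_N^2\le C$, and $W_N^4/N\to0$ almost surely.*

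*Proof.* Direct expansion gives
$$u_m=\frac1{N(N-1)}\sum_{i\ne j}(\varphi_m(X_i)-a_m)(\varphi_m(X_j)-a_m).$$
For a finite index set $\mathcal S$, the covariance matrix of $(\varphi_m(X_1))_{m\in\mathcal S}$ has operator norm at most $A$. Hence
$$\mathbb E\Big(\sum_{m\in\mathcal S}u_m\Big)^2=\frac2{N(N-1)}\sum_{m,m'\in\mathcal S}\operatorname{Cov}(\varphi_m(X_1),\varphi_{m'}(X_1))^2\le\frac{4A^2\,\#\mathcal S}{N^2}.$$

We use the Rademacher–Menshov argument. Each interval $(0,M]$ with $M\le2^j$ is a disjoint union of at most $j+1$ dyadic intervals. Applying the Schwarz inequality and summing the last bound over all dyadic intervals gives
$$\mathbb E\max_{M\le2^j}U(M)^2\le C(j+1)^22^{jk}N^{-2}.$$
Thus $\mathbb EW_N^2\le C\sum_j(j+1)^22^{-jk/2}\le C$.

Each $U(M)$ is a U-statistic, and so a reverse martingale in $N$ for the exchangeable filtration (Serfling, 1980, Ch. 5). Therefore $W_N/N$ is a non-negative reverse submartingale. By Doob's inequality, $\mathbb E\sup_{N\ge2^j}(W_N/N)^2\le C4^{-j}$. It follows that
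$$\mathbb E\max_{2^j\le N<2^{j+1}}W_N^2/\sqrt N\le C2^{-j/2},$$
which is summable in $j$. □

**Lemma B.2.** *Suppose that $H(M)\le H(J)$. If $M\ge J$, then*
$$M^k+NS(M)\le C\big\{1+W_N^4+NS(J)+N\|\Pi_Mf-\Pi_Jf\|^2\big\}.\tag{13}$$
*If $M\le J$, then*
$$\|\Pi_Jf-\Pi_Mf\|^2\le4V(J)+2S(J).\tag{14}$$

*Proof.* Let $M\ge J$ and $d=\|\Pi_Mf-\Pi_Jf\|$. We have
$$2\hat v_m-\hat a_m^2=2\varepsilon_m^2-2u_m-(a_m+\varepsilon_m)^2\ge\tfrac12\varepsilon_m^2-3a_m^2-2u_m.$$
Summing over $J\le|m|<M$ gives
$$NS(M)\le NS(J)+6Nd^2+8W_NM^{3k/4}.\tag{15}$$
On the other hand, Lemma A.1 and $\|f\|^2\le A$ give
$$cM^k\le\frac1N\sum_{i=1}^N\sum_{|m|<M}\varphi_m(X_i)^2=(N-1)V(M)+\sum_{|m|<M}\hat a_m^2\le2NS(M)+W_NM^{3k/4}+2A.$$
Combining this with (15), we obtain
$$M^k+NS(M)\le C\{1+NS(J)+Nd^2+W_NM^{3k/4}\}.$$
By Young's inequality, $CW_NM^{3k/4}\le\frac12M^k+C'W_N^4$, which proves (13).

If $M\le J$, the hypothesis gives $\sum_{M\le|m|<J}\hat a_m^2\le2V(J)$. Since $a_m^2\le2\hat a_m^2+2\varepsilon_m^2$, (14) follows. □

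**Lemma B.3.** *The cut-off $\hat M$ exists almost surely, and $\mathbb P(\|\hat f-f\|^2>t\rho_N)\le Ct^{-1/2}$ for $t\ge1$. If $R(N)\to\infty$, then $\|\hat f-f\|\to0$ almost surely.*

*Proof.* The right side of (13) is almost surely bounded in $M$. Only finitely many $M$ can therefore satisfy $H(M)\le H(2)$, and $\hat M$ exists.

Since $\|\hat f-f\|^2=S(\hat M)+\|f-\Pi_{\hat M}f\|^2$, Lemma B.2 gives, for $2\le J\le R(N)$,
$$\|\hat f-f\|^2\le C\big\{\|f-\Pi_Jf\|^2+S(J)+V(J)+(1+W_N^4)/N\big\}.$$
The tail bound follows from Markov's inequality and Lemma B.1, with $J$ the minimizer in (2).

For fixed $J$, both $S(J)$ and $V(J)$ tend to zero almost surely. If $R(N)\to\infty$, we get $\limsup\|\hat f-f\|^2\le C\|f-\Pi_Jf\|^2$ almost surely. Now let $J\to\infty$. □

*Proof of Theorem 2.1.* By Lemma B.3, $\|f-\Pi_{\hat M}f\|\to0$ almost surely. As $f$ is not a polynomial, this forces $\hat M\to\infty$. The set $\{f_\theta\}$ is compact in $C(Q)$, so (10) and the Weierstrass theorem give $\eta_M=\sup_\theta\|I_Mf_\theta-f_\theta\|\to0$. By (3) and the triangle inequality,
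$$\|f_{\hat\theta_N}-f\|\le\min_\theta\|f_\theta-f\|+2\eta_{\hat M}+2\|\hat f-f\|.$$
Almost surely, every limit point of $\hat\theta_N$ therefore lies in $\Theta_0$, and $\Theta$ is compact. □

## C Proof of Theorem 2.2

For a regular model, consider
$$\mathcal G=\Big\{\frac{f_\theta-f}{|\theta-\theta_0|}:\theta\ne\theta_0\Big\}\cup\{v^{\mathsf T}\dot f:|v|=1\}.\tag{16}$$
By Taylor's formula and the compactness of $\Theta$, this is a compact subset of $C(Q)$. It does not contain zero. Its members thus have $L^1$- and $L^2$-norms bounded away from zero.

*Proof of (a).* As above, $\hat M\to\infty$ almost surely. By (10), eventually $\inf_{g\in\mathcal G}\|I_{\hat M}g\|\ge c$, and then
$$c|\hat\theta_N-\theta_0|\le\|I_{\hat M}(f_{\hat\theta_N}-f)\|\le2\|I_{\hat M}f-\hat f\|\le2\|I_{\hat M}f-f\|+2\|\hat f-f\|.$$
Let $J=J(N)$ be deterministic with $2\le J\le R(N)/2$. By (2), $\|\hat f-f\|=O_P(E_J(f)+\sqrt{J^k/N})$.

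If $\hat M\ge J$, then $\|I_{\hat M}f-f\|\le CE_J(f)$. If $\hat M<J$, take $q$ from Lemma A.3 and write
$$I_{\hat M}f-f=I_{\hat M}(f-q)+I_{\hat M}(q-\Pi_{\hat M}f)+(\Pi_{\hat M}f-f).$$
The first term has norm at most $CE_J(f)$, and the third at most $\|\hat f-f\|$. By Lemmas A.2 and A.3 and by (14), the second has norm at most
$$CJ^{k/2}\big(V(2J)+S(2J)\big)^{1/2}=O_P(J^k/\sqrt N).$$
Hence $|\hat\theta_N-\theta_0|=O_P(E_J(f)+J^k/\sqrt N)$. By (9), both terms are $o(N^{-s/(2s+2k)})$ if $JN^{-1/(2s+2k)}$ tends to zero slowly enough. □

*Proof of (b).* Put $\tau_N=\delta_NN^{-s/(2s+2k)}$. Increasing $\delta_N$ if necessary, we may assume that $\sqrt N\tau_N\to\infty$. The set
$$\mathcal F=\Big\{f\in C^s(Q):\int f=1,\ f>2^{-k-1}\Big\}$$
is open in a closed affine subspace of $C^s(Q)$, so it is a Baire space. The polynomials in $\mathcal F$ form a dense and meager subset.

For $f\in\mathcal F$ and the stated model, $\hat\theta_N$ is the point of $\Theta$ nearest to
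$$Y_N(f)=\Big(\frac1N\sum_{i=1}^NX_{i1}-\int x_1I_{\hat M}f\Big)\Big/\int x_1^2.$$
For $l\ge2$, let
$$\mathcal F_l=\{f\in\mathcal F:\ \mathbb P_f(|Y_N(f)|>\tau_N)>1-1/l\text{ for some }N\ge l\}.$$
It suffices to show that each $\mathcal F_l$ is open and dense. Their intersection then contains a non-polynomial density, which has the required property.

For a given sample, (10) gives $|Y_N(f)-Y_N(f')|\le C\|f-f'\|_\infty$. For fixed $N$, the law of the sample depends continuously on $f$ in total variation. Hence $\mathcal F_l$ is open.

To prove density, take a polynomial $g\in\mathcal F$, and let $J\ge2$ be minimal with $g\in\mathcal P_J$. Put $A=\|g\|_\infty+1$, and let $C_1$ be the corresponding constant in (13). By Lemma B.1, we can choose $M_1\ge J$ so that, for all $N$ and all densities bounded by $A$,
$$\mathbb P\big(2C_1\{1+W_N^4+NS(J)\}>M_1^k\big)\le\frac1{2l}.\tag{17}$$

Let $\mathcal Z$ be the union of the Chebyshev grids of orders $2,\dots,M_1$. It is a finite symmetric subset of the interior of $Q$. Take a smooth, even, compactly supported function $\zeta$ with $\zeta(0)=1$, and define
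$$h=\delta_N^{1/(2s)}N^{-1/(2s+2k)},\qquad g_N(x)=g(x)+3\tau_Nx_1\sum_{z\in\mathcal Z}\zeta\Big(\frac{x-z}h\Big).$$
The perturbation is odd, and its $C^s$-norm is $O(\tau_Nh^{-s})=O(\delta_N^{1/2})$. Thus $g_N\to g$, and $g_N\in\mathcal F$ for large $N$. The $L^1$-norm of the perturbation is $O(\tau_Nh^k)=o(N^{-1/2})$, and its support eventually stays in a compact subset of the interior. Its Legendre coefficients are therefore $o(N^{-1/2})$, uniformly in $m$.

Now let the sample come from $g_N$. Uniformly in $M\ge J$,
$$N\|\Pi_Mg_N-\Pi_Jg_N\|^2=o(1)M^k.$$
For large $N$ this term can be absorbed in the left side of (13), and (17) gives $\mathbb P(\hat M>M_1)\le1/(2l)$. If $J>2$, then $\|\Pi_Jg_N-\Pi_{J-1}g_N\|$ has a positive limit, so (14) gives $\mathbb P(\hat M<J)\to0$. For $J=2$ this event is empty.

For large $N$ the bumps are disjoint, so $g_N=g+3\tau_Nx_1$ on $\mathcal Z$. On the event $J\le\hat M\le M_1$ we thus have $I_{\hat M}g_N=g+3\tau_Nx_1$. Since $N^{-1}\sum_iX_{i1}=\int x_1g+O_P(N^{-1/2})$, on this event
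$$Y_N(g_N)=-3\tau_N+O_P(N^{-1/2}).$$
Hence $g_N\in\mathcal F_l$ for all large $N$, and $\mathcal F_l$ is dense. □

## D Proof of Theorem 2.3

*Proof.* Write $\nu(g)=N^{-1}\sum_jg(X_j)-\int gf$, and put
$$e=\tilde f-f,\qquad\Delta=N^{-1/2}+\sqrt{\rho_N/n}.$$
Since $\rho_N$ is bounded and $n\le N$, we have $\Delta=O(n^{-1/2})$. We use repeatedly that every fixed power of $L$ is $o(\sqrt n)$.

Let $\hat\Omega$ and $\Omega$ be the diagonal matrices with entries $\hat w_i=1/(\hat\pi_i+\beta/L)$ and $w_i$, the latter as in Lemma A.5. Then
$$\hat w_i,w_i\le L^{k+1},\qquad\sum_i\hat w_i^{-1}=\sum_iw_i^{-1}\le1+2^k,\qquad|\hat w_i-w_i|\le L^{2k+2}|\nu(b_i)|.\tag{18}$$

*The residual at $\theta_0$.* By (2),
$$\|e\|^2\le\|\hat f-f\|^2+S(L)=O_P(\rho_N+L^k/N).\tag{19}$$
By (4), $\Lambda(b_ie)=\nu(b_i)$, and so
$$-r_i(\theta_0)=\nu(b_i)+(\Lambda_n-\Lambda)(b_ie).\tag{20}$$
We have $\mathbb E\sum_i\nu(b_i)^2\le1/N$. Applying (12) conditionally on the data, we find that the vector $r=(r_i)$ satisfies $|r(\theta_0)|=O_P(\Delta)$.

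*Consistency.* The Schwarz inequality, (18) and the definition of $\tilde\theta_N$ give
$$\sum_i\big|\Lambda_n\big(b_i(f_{\tilde\theta_N}-f)\big)\big|\le\sum_i\big(|r_i(\tilde\theta_N)|+|r_i(\theta_0)|\big)\le CL^{(k+1)/2}|r(\theta_0)|=o_P(1).\tag{21}$$
Lemma A.4, applied to $\{f_\theta-f\}$, yields $\|f_{\tilde\theta_N}-f\|_1\to0$ in probability. Compactness and uniqueness now prove (a).

*Linearization.* Assume from now on that the model is regular. By Lemma A.4 for the family (16), the left side of (21) is at least $c|\tilde\theta_N-\theta_0|$ with probability tending to one. Hence
$$|\tilde\theta_N-\theta_0|=O_P(L^{(k+1)/2}n^{-1/2}).\tag{22}$$

Let $\Gamma$ be the matrix with rows $\int b_i\dot f^{\mathsf T}$, so that $|\Gamma|\le C$, and let $G=\Gamma^{\mathsf T}\Omega\Gamma$. For large $N$ and all unit vectors $v$, (18) and Lemma A.4 give
$$v^{\mathsf T}Gv\ge(1+2^k)^{-1}\Big(\sum_i\big|\Lambda(b_iv^{\mathsf T}\dot f)\big|\Big)^2\ge c.\tag{23}$$
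By (12) and the bound on second derivatives, the Jacobian $\dot r$ of $r$ satisfies, uniformly near $\theta_0$,
$$|\dot r(\theta)-\Gamma|\le C|\theta-\theta_0|+O_P(n^{-1/2}).$$

With probability tending to one, $\tilde\theta_N$ lies in a small ball around $\theta_0$ inside $\Theta$. It then solves
$$\dot r(\tilde\theta_N)^{\mathsf T}\hat\Omega\,\big[r(\theta_0)+\bar\Gamma(\tilde\theta_N-\theta_0)\big]=0,$$
where $\bar\Gamma$ is the mean of $\dot r$ on the segment from $\theta_0$ to $\tilde\theta_N$. By (18) and (22), both $\dot r(\tilde\theta_N)^{\mathsf T}\hat\Omega-\Gamma^{\mathsf T}\Omega$ and $\dot r(\tilde\theta_N)^{\mathsf T}\hat\Omega\bar\Gamma-G$ have norm $O_P(L^Cn^{-1/2})=o_P(1)$.

Put $\psi=\sum_iw_ib_i\int b_i\dot f$, a non-random function. By (20) and (23),
$$\tilde\theta_N-\theta_0=\big(G^{-1}+o_P(1)\big)\big[\nu(\psi)+(\Lambda_n-\Lambda)(\psi e)+o_P(\Delta)\big].\tag{24}$$
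Since $|w_i\int b_i\dot f|\le\kappa_N$, we have $|\psi|\le\kappa_N$ on $Q$. Also $c\le\kappa_N\le CL$. Hence (12) and (19) give
$$(\Lambda_n-\Lambda)(\psi e)=O_P\big(\kappa_N\sqrt{\rho_N/n}\big)+o_P(N^{-1/2}).\tag{25}$$

*Part (b).* Because $\dot f=\ell f$, we have $\psi=D_L\ell$, and $\psi\to\ell$ in $L^2(f\,dx)$ by Lemma A.5. Therefore $G=\int\psi\ell^{\mathsf T}f\to\mathcal I$ and $\nu(\psi-\ell)=o_P(N^{-1/2})$. As $\int\ell f=\int\dot f=0$, (24) and (25) give (6).

Let $f\in C^s(Q)$ and $R(N)\ge N^{1/(2s+k)}$. In (2), let $JN^{-1/(2s+k)}$ tend to zero slowly. Then (9) gives $\rho_N=o(n_*/N)$. Since $\kappa_N\le\min(\sup|\ell|,CL)$, the last term of (6) is $o_P(N^{-1/2})$ under either of the stated conditions. The central limit theorem gives (7).

*Part (c).* Over $\mathcal M_s(A)$, the functions in (16) lie in one ball of $C^1(Q)$ and have $L^1$-norms at least $1/A$. The constant in Lemma B.3, the bounds on the derivatives and the distance of $\theta_0$ from the boundary of $\Theta$ are also uniform. Thus (19)–(25) hold uniformly. Moreover $\kappa_N\le C$, so $\nu(\psi)=O_P(N^{-1/2})$ uniformly, and $\rho_N\le Cn_*/N$ by (9). The claim follows from (24). □

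## E Proof of Theorem 2.4

We use the method of two mixtures of hypotheses (Tsybakov, 2009, Ch. 2). If two laws of the observations have total variation distance at most $1/2$ and correspond to parameters at distance $\delta$, then any estimator errs by at least $\delta/2$ with average probability at least $1/4$. A Hellinger affinity of at least $7/8$ is sufficient.

Let $\alpha=2^{-k-3}/p$, and let $P_l$ be the classical Legendre polynomials. For a density $f$ and $t\in[0,\frac12]$, define
$$\theta_0=(t,0,\dots,0),\qquad f(x|\theta)=f(x)+\alpha\sum_{l=1}^p(\theta_l-\theta_{0l})P_l(x_1).\tag{26}$$
There is $A_0(s,k,p)$ such that this pair belongs to $\mathcal M_s(A_0)$ whenever $\|f-2^{-k}\|_{C^s}\le2^{-k-1}$. In this family, evaluating the model at a point $x$ reveals only the number $f(x)-\alpha tx_1$.

Choose a smooth $\chi\ge0$, supported in $(-1,1)^k$, with $\sum_{m\in\mathbb Z^k}\chi(\cdot-m)=1$. For $0<h\le1$ put
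$$\chi_m(x)=\tfrac12\big[\chi(x/h-m)+\chi(-x/h-m)\big].$$
We keep the at most $Ch^{-k}$ indices for which $\chi_m$ does not vanish identically on $Q$. These functions are even and sum to one on $Q$, and at most $2^{k+1}$ of them are non-zero at any point. Further,
$$\int\chi_m\le h^k,\qquad\int x_1\chi_m=0,\qquad\Big\|x_1\sum_m\eta_m\chi_m\Big\|_{C^s}\le Ch^{-s}\max_m|\eta_m|.\tag{27}$$

Let $\varpi$ be the density on $(-1,1)$ proportional to $\exp(-1/(1-y^2))$. All moments of $\varpi'/\varpi$ under $\varpi$ are finite. A *layer of size $\epsilon$ for $N$* is the random function $x_1\sum_m\eta_m\chi_m$, where $h=N^{-1/(2s+k)}$, $\tau=\epsilon h^s$, and the $\eta_m/\tau$ are independent with density $\varpi$. It has integral zero and $C^s$-norm at most $C\epsilon$.

**Lemma E.1.** *Let $0\le\gamma<1/2$. There is $c_\gamma\in(0,\frac12]$, depending only on $\gamma$ and $k$, with the following property. Let $g$ be a continuous density with $\|g-2^{-k}\|_\infty\le2^{-k-1}$, and let $f$ be $g$ plus a layer of size $\epsilon\le2^{-k-2}$ for $N$. Put*
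$$\delta=c_\gamma\epsilon N^{-1/2}(1+n_*/n)^\gamma\le\epsilon.$$
*In (26), let $t$ be uniform on $\{t_0,t_0+\delta\}\subset[0,\frac12]$ and independent of the layer. Then every $n$-node procedure has $|\theta_N^*-\theta_0|\ge\delta/2$ with average probability at least $1/4$. For nodes drawn in advance, $\gamma=1/2$ is allowed.*

*Proof.* We give the procedure extra information in two ways.

First, attach a label $K_i$ to each observation, so that given $\eta$ the pairs $(X_i,K_i)$ are independent with joint density $\chi_m(x)(g(x)+\eta_mx_1)$ at $(x,m)$. The marginal density of $X_i$ is $f$. The law of the labeled sample does not depend on $t$. Given that sample, the $\eta_m$ are independent, with densities
$$\varpi_m(y)\propto\varpi(y/\tau)\prod_{i:K_i=m}\big(g(X_i)+yX_{i1}\big).$$

Second, put $\xi_m=\eta_m-\alpha t$. An evaluation at $x$ reveals $g(x)+x_1\sum_m\xi_m\chi_m(x)$, which is determined by at most $2^{k+1}$ of the $\xi_m$. We reveal these coordinates themselves. After padding with extra readings, the procedure reads a fixed number $n'\le C\min(n,n_*)$ of distinct coordinates, one at a time.

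We next bound the Fisher information $\mathcal J_m=\int(\varpi_m')^2/\varpi_m$. Given the labeled sample, it is the conditional second moment of
$$\frac1\tau\frac{\varpi'}{\varpi}\Big(\frac{\eta_m}\tau\Big)+\sum_{i=1}^N\frac{\mathbf 1\{K_i=m\}X_{i1}}{g(X_i)+\eta_mX_{i1}}.$$
Given $\eta$, the summands are independent and bounded by $2^{k+2}$. By (27), they have mean zero and are non-zero with probability at most $h^k$. Since $1\le Nh^k=h^{-2s}\le\tau^{-2}$, the inequalities of Jensen and Rosenthal (1970) give
$$(\mathbb E\mathcal J_m^q)^{1/q}\le C_q\tau^{-2},\qquad q\ge1.\tag{28}$$

Condition on the labeled sample and on the internal randomization. The two laws of $\xi_m$ are translates of $\varpi_m$ that differ by $\alpha\delta\le\delta$. Their affinity $\lambda_m$ therefore satisfies
$$1-\lambda_m\le\frac{\delta^2}2\int\big((\sqrt{\varpi_m})'\big)^2=\frac{\delta^2\mathcal J_m}8.$$
The affinity of the two laws of all the readings is at least $\min_{\#\mathcal S=n'}\prod_{m\in\mathcal S}\lambda_m$. This follows by induction on $n'$. The first index is the same under both laws. Given the value read there, the remaining readings form a procedure of the same kind on the other coordinates, and integrating over that value contributes the factor belonging to the first index.

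Removing the conditioning, the affinity of the two laws of everything observed is at least
$$1-\frac{\delta^2}8\,\mathbb E\max_{\#\mathcal S=n'}\sum_{m\in\mathcal S}\mathcal J_m.$$
Choose $q$ with $1-1/q=2\gamma$. There are at most $Cn_*$ indices, and $n_*\tau^{-2}=N\epsilon^{-2}$. Hölder's inequality and (28) give
$$\mathbb E\max_{\#\mathcal S=n'}\sum_{m\in\mathcal S}\mathcal J_m\le(n')^{1-1/q}\Big(\sum_m\mathbb E\mathcal J_m^q\Big)^{1/q}\le C_qN\epsilon^{-2}(1+n_*/n)^{-2\gamma}.$$
The affinity is thus at least $7/8$ if $c_\gamma$ is small.

If the nodes are drawn in advance, the set $\mathcal S$ of indices read is independent of the labeled sample, and no maximum is needed. Then $\mathbb E\sum_{m\in\mathcal S}\mathcal J_m\le Cn'\tau^{-2}$, which is the last bound with $\gamma=1/2$. □

*Proof of (a).* Apply Lemma E.1 with $g=2^{-k}$, $t_0=0$ and a small fixed $\epsilon$. By (27), all the resulting pairs belong to $\mathcal M_s(A_0)$. □

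*Proof of (b).* Take $h=(Nn)^{-1/(2s+k)}$ and $\delta=\epsilon h^s$. Let $\mathcal S$ consist of the at most $2^{k+1}n$ indices for which $\chi_m$ is non-zero at some node. In (26), compare
$$(f,t)=(2^{-k},0)\qquad\text{and}\qquad(f,t)=\Big(2^{-k}+\alpha\delta x_1\sum_{m\in\mathcal S}\chi_m,\ \delta\Big).$$
The two models agree at every node, for every $\theta$. The $\chi^2$-divergence of the second density from the first is at most $C\delta^2nh^k=C\epsilon^2/N$. For small $\epsilon$, both pairs belong to $\mathcal M_s(A_0)$, and the two laws of the sample are within $1/2$ in total variation. □

*Proof of (c).* Choose $N_1<N_2<\cdots$ such that $n/n_*\le256^{-j}$ at $N_j$. For a small $\epsilon$, take independent layers, the $j$th being of size $2^{-j}\epsilon$ for $N_j$. Let $f$ be $2^{-k}$ plus their sum, which converges in $C^s(Q)$.

Let $\delta^{(j)}$ be the separation that Lemma E.1 assigns to the $j$th layer when $\gamma=1/4$. Then
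$$\delta^{(j)}\le2^{-j}\epsilon,\qquad\sqrt{N_j}\,\delta^{(j)}\ge c_{1/4}\,\epsilon\,2^j.$$
Put $t=\sum_j\iota_j\delta^{(j)}$, where the $\iota_j$ are independent fair $\{0,1\}$ variables, independent of the layers. For small $\epsilon$, every resulting pair (26) belongs to $\mathcal M_s(A_0)$.

Let $\pi_j(f,t)$ be the probability, under this pair, that $|\theta^*_{N_j}-\theta_0|\ge\delta^{(j)}/2$. Condition on all layers and all $\iota$'s except the $j$th. Lemma E.1 then shows that $\mathbb E\,\pi_j(f,t)\ge1/4$. By Fatou's lemma applied to $1-\pi_j$,
$$\mathbb E\limsup_j\pi_j(f,t)\ge\tfrac14.$$
Some fixed pair therefore has $\limsup_j\pi_j(f,t)\ge1/4$. Since $\sqrt{N_j}\,\delta^{(j)}\to\infty$, the claim follows. □
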